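# A Worst-Case 1/t Barrier for Time-Invariant First-Order Load Frequency Control with Tiered Prices and Uncertain Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load frequency controllers can handle nonsmooth costs such as tiered prices, but they infer the power imbalance from damping constants that are known only approximately. We show that tolerating this error can be exponentially expensive. Consider any controller that has a linear time-invariant small-signal model, does not measure the injections, and learns each cost through one subgradient or proximal evaluation. It may be centralized and of any order.

We construct a congested network with $6k+2$ buses and reactances $1,2,3$. If the controller has no growing mode there for tiered prices under damping errors $0,\pm\delta$, then it is slow even for quadratic costs of unit curvature. For $\Gamma\ge1$, a bound $\Gamma e^{-t/\tau}$ on its step error requires $\Gamma\tau=\Omega(\delta2^k/k)$, and a bound $\Gamma(1+t)^{-\beta}$ with fixed $\beta>1$ requires $\Gamma\ge\delta2^{\Omega(k)}$.

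Centralized small-signal designs show that the first bound is tight up to a polynomial in $k$, that every $\beta<1$ is attainable with polynomial $\Gamma$, and that a second evaluation removes the obstruction. For the controller of Wang, Liu, Zhao, Ma and Wei, run with their load estimate, an exponentially small damping error can destabilize the optimum.

## 1. Introduction

Controllable loads can restore the frequency of a power system and relieve congested lines at minimum cost. Two things are hard to fix when such a controller is designed. The costs belong to the customers and may be tiered. The damping constants, which are needed to infer the power imbalance from local measurements, are poorly known. A useful controller should remain stable for all these costs, tolerate a small damping error, and respond quickly at least when the costs are well conditioned.

The primal-dual approach to load control was developed in [2] and extended to line limits in [3, 4]. Wang, Liu, Zhao, Ma and Wei [1] allow strictly convex nonsmooth costs, with tiered prices as their motivation. They prove convergence, and their Remark 4 replaces the unknown imbalance by an estimate that uses the exact damping. For smooth costs, tolerance of damping errors is proved under additional conditions in [3, 4]. Exponential convergence without capacity or line limits is proved in [4]. A later proximal controller for nonsmooth costs has an $O(1/\sqrt t)$ guarantee, and its tolerance of damping errors is tested by simulation [5]. In feedback optimization, subgradient and accelerated gradient flows are known to be fragile when connected to a plant [6]. These results concern particular controllers and leave open what a redesign could achieve. The lower bound of [7] covers a class of linear algorithms, but its cause is time variation of the objective.

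This work shows that the three requirements are incompatible in the worst case for time-invariant controllers with one evaluation of each cost. It is not surprising that a badly conditioned tiered problem is solved slowly. We ask for no convergence at all on such problems, only for the absence of growing modes. The slowdown appears on a different problem, whose Hessian is the identity and whose solution depends on the data through orthogonal projections. Both the exponential factor and the threshold $1/t$ are sharp within the class.

Section 2 gives the preliminaries and the network model, and Section 3 defines the costs and controllers. Section 4 proves the lower bound and its tightness. Section 5 treats the controller of [1], and Section 6 concludes.

## 2. Problem Description

### 2.1. Preliminaries and notations

#### 2.1.1. Notations

Norms are Euclidean or spectral. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $L^\dagger$ for a pseudoinverse. For an index set $F$, $\mathbb R^F$ is the space of vectors supported in $F$, and $I_F$ is the orthogonal projector onto it. The letters $c,C$ denote positive absolute constants that may change between occurrences.

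#### 2.1.2. Preliminaries

Fix an orthogonal projector $\Pi$ on $\mathbb R^n$. Call $F$ *independent* if $\mathbb R^F\cap\operatorname{ran}\Pi=\{0\}$, and a *basis* if $\mathbb R^n=\mathbb R^F\oplus\operatorname{ran}\Pi$. For a basis, let $Q_F$ be the projector onto $\mathbb R^F$ along $\operatorname{ran}\Pi$, and put $W_F=Q_F+Q_F^{\rm T}-I$. The relations $I_FQ_F=Q_F$, $Q_FI_F=I_F$, $Q_F\Pi=0$ and $\Pi(I-Q_F)=I-Q_F$ give

$$\Pi W_F=Q_F-I,\qquad W_F=(I_F-\Pi)^{-1}. \tag{1}$$

The second identity is Buckholtz's [10]. The number $\chi=\max_F\|W_F\|\ge1$, taken over all bases, is a form of the Stewart–Todd condition number [11, 12].

We also need a version of a lemma of Landau [13, §3.9].

**Lemma 1.** Let $h$ be analytic near $|s|\le R$, with $h(0)=1$ and $|h|\le e^M$ on this disc. If $h$ has no zero in the disc with $\operatorname{Re}s>0$, then $\operatorname{Re}h'(0)\ge-2M/R$.

*Proof.* Scale to $R=1$. Write $h=h_1\prod_a(a-s)/(1-\bar as)$, with the product over the zeros in the open disc. Each factor contributes $\operatorname{Re}(\bar a-1/a)\ge0$ to $\operatorname{Re}h'(0)$. Also $|h_1|\le e^M$ and $|h_1(0)|\ge1$. Carathéodory's inequality for $M-\log h_1$, which has nonnegative real part, gives $|(\log h_1)'(0)|\le2M$. ∎

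### 2.2. Network model

We use the linear swing model of [1] on a connected network of $n$ generator buses with unit inertia. Let $L$ be the Laplacian weighted by the inverse reactances, and let $\lambda_2$ be its smallest positive eigenvalue. The nominal damping is $1$ and the true damping is $1+\varepsilon$ at every bus:

$$\dot\theta=\omega,\qquad \dot\omega=w-P-(1+\varepsilon)\omega-L\theta. \tag{2}$$

Here $P$ is the controllable load and $w$ is the unmeasured change in injection. The only uncertain parameter of the plant is the scalar $\varepsilon$.

## 3. Problem Formulation

This section fixes a congested operating point and a family of costs for which it is optimal. It then defines the controllers.

### 3.1. Optimization problem

The problem of [1] is

$$\min_{P,\phi}\ \sum_jf_j(P_j)\quad\text{s.t.}\quad P+L\phi=w,\quad \underline P\le P\le\overline P,\quad \underline\theta_{ij}\le\phi_i-\phi_j\le\overline\theta_{ij}. \tag{3}$$

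Variables are deviations from a schedule at which some lines are congested. For these lines $\overline\theta_{ij}=0$, and all other limits are $\pm1$. The rows $(e_i-e_j)^{\rm T}$ of the congested lines form a matrix $K$, assumed to have full row rank.

Let $\Pi$ be the orthogonal projector onto $\{L\phi:K\phi=0\}$. This is the space of balanced injections that leave the congested flows unchanged. Its orthogonal complement is spanned by $\mathbf 1$ and the columns of $L^\dagger K^{\rm T}$.

Put $g^0=L^\dagger K^{\rm T}\mathbf 1$. If $w=0$ and $g^0\in\partial f(0)$, then $P=\phi=0$ is optimal, with multiplier $1$ on each congested line. We use two kinds of costs at this point.

The *quadratic cost* is $f_j=\frac12P_j^2+(g_j^0+v_j)P_j$, where $v$ is a price change. For small $(v,w)$, its optimum is

$$P^\infty=-\Pi v+(I-\Pi)w. \tag{4}$$

The *tiered cost* of a basis $F$ is

$$f_j=g_j^0P_j\quad(j\in F),\qquad f_j=g_j^0P_j+|P_j|\quad(j\notin F). \tag{5}$$

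Loads in $F$ lie inside a price tier, and the other loads lie at a price step. For $w=0$, the optimal load $P=0$ is unique. Indeed, the cost equals $-\mathbf 1^{\rm T}K\phi+\sum_{j\notin F}|P_j|\ge0$, and equality forces $P\in\mathbb R^F\cap\operatorname{ran}\Pi$.

### 3.2. Controller class

A *first-order controller* sets $P$ using measured frequencies, line flows and their derivatives. It learns the cost $f_j$ through one pair of signals $(q_j,g_j)$ satisfying

$$g_j^0+g_j\in\partial f_j(q_j).$$

This covers a subgradient evaluation, an inverse marginal cost, and a proximal evaluation. The controller may know the whole network and all limits. It is not given $w$, $\varepsilon$ or the functions $f_j$.

***Assumption 1.*** The small-signal model of the controller at the operating point is linear and time-invariant. It is the same for every cost and every $\varepsilon$.

***Assumption 2.*** For $\varepsilon=0$ and the quadratic cost, that is, $g=q+v$, the small-signal closed loop is a causal system with inputs $(v,w)$. Its step responses are bounded, with $P,q\to P^\infty$ and $\omega\to0$.

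We call this the *reference loop*. Write its step response from $(v,w)$ to $(q,\omega)$ as $T_0+E(t)$, where $E(t)$ is the *step error*. Its transfer matrix is

$$T(s)=T_0+s\hat E(s),\qquad T_0=\begin{bmatrix}-\Pi&I-\Pi\\0&0\end{bmatrix},\qquad \hat E(s)=\int_0^\infty E(t)e^{-st}dt.$$

Near the operating point, (5) imposes $g_j=0$ on $F$ and $q_j=0$ off $F$. With $v=g-q$, the undisturbed loop with this cost and damping error $\varepsilon$ is therefore the reference loop closed by

$$q+I_Fv=0,\qquad w+\varepsilon\omega=0.$$

A *growing mode* is a nonzero solution proportional to $e^{st}$ with $\operatorname{Re}s>0$. It exists when $\operatorname{diag}(I_F,I)+\operatorname{diag}(I,\varepsilon I)T(s)$ is singular. By (1), this is equivalent to $h_{F,\varepsilon}(s)=0$, where

$$h_{F,\varepsilon}(s)=\det\big(I+sY_{F,\varepsilon}\hat E(s)\big),\qquad Y_{F,\varepsilon}=\begin{bmatrix}W_F&-\varepsilon W_F(I-\Pi)\\0&\varepsilon I\end{bmatrix}. \tag{6}$$

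The controller is *$\delta$-robust* if there is no growing mode for any basis $F$ and any $\varepsilon\in\{-\delta,0,\delta\}$.

**Remark 1.** The controller of [1] with its load estimate has this form, with $q=P$. So do those of [3, 4] for one control area. Their projections do not switch near the operating point. We allow arbitrary gains, communication, internal states and memory. Viewing an algorithm as a linear system in feedback with a gradient follows [8]. The restriction to one evaluation is analogous to frugality in operator splitting [9].

**Remark 2 (Strictly convex costs).** A quadratic cost with curvatures $H_j\ne1$ replaces $I_F$ in the closing relation by $\operatorname{diag}(1/(1-H_j))$. This tends to $I_F$ as $H_j\to0$ on $F$ and $H_j\to\infty$ off $F$. By Hurwitz's theorem, a growing mode for (5) persists for some such cost. Hence a controller with no growing mode for any strictly convex quadratic cost, at errors $0,\pm\delta$, is also $\delta$-robust.

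## 4. Lower Bound and Tightness

We first prove that robustness limits the decay of $E$. We then construct controllers that nearly attain the limits.

### 4.1. Lower bound

Suppose $E$ is integrable, and put $T_1=\hat E(0)$. The slope of (6) at zero is $\psi(F,\varepsilon)=\operatorname{tr}(Y_{F,\varepsilon}T_1)$. One term of this slope is fixed by the network.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and $E$ is integrable. There are $\rho\in\mathbb R^n$ and $\gamma\in\mathbb R$ such that, for all bases $F$ and all $\varepsilon$,

$$\psi(F,\varepsilon)=\operatorname{tr}(W_FT_1^{qv})-\varepsilon\big[\operatorname{tr}(L^\dagger Q_F)+\rho^{\rm T}Q_F\mathbf 1-\gamma\big]. \tag{7}$$

Superscripts indicate the output and input of a block.

*Proof.* Apply a price step $v$ to the reference loop. Then $\theta(t)\to\int_0^\infty\omega\,dt=T_1^{\omega v}v$. By (2), $\dot\omega$ has a limit, which must be zero. Hence $LT_1^{\omega v}=\Pi$, so $T_1^{\omega v}=L^\dagger\Pi+\mathbf 1\rho^{\rm T}$ for some $\rho$. From (6),

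$$\psi=\operatorname{tr}(W_FT_1^{qv})-\varepsilon\operatorname{tr}\big(W_F(I-\Pi)T_1^{\omega v}\big)+\varepsilon\operatorname{tr}T_1^{\omega w}.$$

By (1), $\Pi W_F(I-\Pi)=Q_F-(I-\Pi)$. Since $\Pi\mathbf 1=0$, we have $Q_F^{\rm T}\mathbf 1=\mathbf 1$ and $W_F(I-\Pi)\mathbf 1=Q_F\mathbf 1$. This gives (7) with $\gamma=\operatorname{tr}(L^\dagger(I-\Pi))+\operatorname{tr}T_1^{\omega w}$. ∎

The controller determines $T_1^{qv}$, $\rho$ and $\gamma$, but it must use the same values for every $F$. We now build a network on which averaging over $F$ suppresses these terms and leaves the network term large.

A *wing* has buses $o_0,\dots,o_k$ and $b_j^-,b_j^+$ for $1\le j\le k$. Its $j$-th cell is the following cycle, with the reactances shown.

```
o(j-1) ---2--- b(j,-) ---1--- o(j) ---3--- b(j,+)
   |                                          |
   +-------------- 1, congested --------------+
```

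The network $\mathcal G_k$ consists of two wings, the second marked by primes, joined by an uncongested line $(o_k,o_k')$ of reactance $1$. It is planar, has degrees at most four, and has $n=6k+2$ buses.

Given signs $\sigma_0,\sigma_j,\sigma_j'\in\{\pm1\}$, let $F(\sigma)$ contain the buses $b_j^{\sigma_j}$ and the corresponding buses chosen by $\sigma_j'$ in the second wing. Add $o_k$ if $\sigma_0=1$, and $o_k'$ otherwise.

**Lemma 3.** The network $\mathcal G_k$ has the following properties.

1. Each $F=F(\sigma)$ is a basis. Moreover, $\|Q_F\|\le C2^k$, and $Q_F$ is within distance $C$ of a matrix of rank at most two.
2. Let the signs be independent and uniform, and put $\xi=\frac12\sigma_0(\sigma_1\cdots\sigma_k-\sigma_1'\cdots\sigma_k')\in\{-1,0,1\}$. Then
$$\|\mathbb EQ_F\|\le C,\qquad \mathbb E\xi=0,\qquad \mathbb E[\xi Q_F]\mathbf 1=0,\qquad \mathbb E\big[\xi\operatorname{tr}(L^\dagger Q_F)\big]=\frac{2^k}{12}.$$
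3. $\chi\le Ck2^k$ and $1/\lambda_2\le\operatorname{tr}L^\dagger\le(n-1)^2/2$.

*Proof.* 1) Let $x$ be a balanced injection. Let $S_j$ be its sum over the buses of cells $1,\dots,j$ other than $o_j$, with $S_0=0$. Put $U_j=S_{j-1}+x(o_{j-1})$.

If the congested flow in cell $j$ is unchanged, the flows on its other three lines are $U_j$, $U_j+x(b_j^-)$ and $-x(b_j^+)$. By Kirchhoff's laws, $x\in\operatorname{ran}\Pi$ exactly when, in every cell of both wings,

$$3U_j+x(b_j^-)=3x(b_j^+),\qquad S_j=U_j+x(b_j^-)+x(b_j^+). \tag{8}$$

Take $x=w-P$ with $P\in\mathbb R^F$. Eliminating $x(b_j^{\sigma_j})$ gives

$$S_j=2\sigma_j\big(S_{j-1}+w(o_{j-1})\big)+\nu_j,\qquad \nu_j=\begin{cases}\frac43w(b_j^-),&\sigma_j=1,\\4w(b_j^+),&\sigma_j=-1.\end{cases} \tag{9}$$

Thus each cell doubles the incoming flow, with a sign set by the prices. The loads are

$$\begin{aligned}P(b_j^{\sigma_j})&=S_{j-1}-S_j+w(o_{j-1})+w(b_j^-)+w(b_j^+),\\ P(o)&=S_k+S_k'+w(o_k)+w(o_k'),\end{aligned} \tag{10}$$

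where $o$ is the central bus in $F$. These equations determine $P$ uniquely for each $w$. Hence $F$ is a basis and $P=Q_Fw$.

Solve (9) backward from $\tilde S_k=0$. The factor is now $1/2$, so $\|\tilde S\|\le C\|w\|$. The solution with $S_0=0$ is $S_j=\tilde S_j-2^j\sigma_1\cdots\sigma_j\tilde S_0$. Each wing therefore contributes a bounded map plus a rank-one map of norm at most $C2^k$.

2) Since $S_{j-1}$ is independent of $\sigma_j$, we have $\mathbb ES_j=\mathbb E\nu_j$. By (9) and (10), $\mathbb EP(b_j^\pm)$ involves only the values of $w$ in cells $j-1$ and $j$, with bounded coefficients. The expected central loads involve only the two central cells. So $\mathbb EQ_F$ has bounded entries and boundedly many nonzero entries in each row and column. Its norm is at most $C$.

Next, $S_k$ equals $2^{k-1}\sigma_2\cdots\sigma_kS_1$ plus terms independent of $\sigma_1$. Therefore

$$\mathbb E[\sigma_1\cdots\sigma_kS_k]=2^ka^{\rm T}w,\qquad a=e_{o_0}+\tfrac13e_{b_1^-}-e_{b_1^+}.$$

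Let $a'$ be the corresponding vector in the second wing. The sign $\sigma_0$ affects only the location of the central load, so

$$\mathbb E[\xi Q_F]=2^{k-2}(e_{o_k}-e_{o_k'})(a-a')^{\rm T}.$$

Both $a$ and $a'$ have entry sum $1/3$. The vector $L^\dagger(e_{o_k}-e_{o_k'})$ equals $1/2$ on the first wing and $-1/2$ on the second. The remaining claims follow.

3) Let $F$ be any basis, let $i\notin F$, and put $x=(I-Q_F)e_i$. Then $x_i=1$, and no nonzero vector of $\operatorname{ran}\Pi$ has support strictly inside that of $x$.

View the network as a row of blocks in which neighbors share one flow. A cell is a block with variables $(U_j,x(b_j^-),x(b_j^+),S_j)$, where $U_1=x(o_0)$. A bus $o_j$ with $j\ge1$ is a block whose variables are its injection and the two adjacent flows. The solutions of each block form a plane, on which any two of its variables are coordinates.

In every block, some variable vanishes at $x$. Otherwise, choose a nonzero solution of that block with one zero injection, and rescale $x$ on each side to match the new flows. This would reduce the support. Hence the ratios of the nonzero variables in a block belong to a fixed finite list.

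No shared flow between two support points vanishes, since the part of $x$ on one side would then lie in $\operatorname{ran}\Pi$. A flow passing through a bus $o_j$ is unchanged, and one passing through a cell satisfies $|S_j|=2|U_j|$. Thus the nonzero entries of $x$ differ by a factor of at most $C2^k$. This gives $\|Q_F\|\le Cn2^k$ and the bound on $\chi$.

Finally, $n\operatorname{tr}L^\dagger$ is the sum of the effective reactances over unordered pairs of buses. Each is at most $6k+1=n-1$. ∎

The main result follows from these lemmas.

**Theorem 4.** Let $0<\delta\le1/2$. Suppose a first-order controller on $\mathcal G_k$ satisfies Assumptions 1 and 2 and is $\delta$-robust. Then its step error for the quadratic cost at nominal damping has the following properties.

1. If $\|E(t)\|\le\Gamma e^{-t/\tau}$ for all $t\ge0$, with $\Gamma\ge1$, then
$$\Gamma\tau\ge c\,\delta\,2^k/k.$$
2. For every $\alpha\in(0,1]$,
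$$1+\int_0^\infty(1+t)^\alpha\|E(t)\|\,dt\ge c\,\delta\,2^{\alpha k/5}/k.$$

*Proof.* We may assume that $E$ is integrable. Average (7) with $F=F(\sigma)$ and $\varepsilon=\delta\xi$. By Lemma 3, the terms containing $\rho$ and $\gamma$ vanish, and $\|\mathbb EW_F\|\le C$. So some choice of signs gives

$$\psi(F,\varepsilon)\le Ck\|T_1\|-\delta2^k/12. \tag{11}$$

Fix this choice and write $h=h_{F,\varepsilon}$. By (6) and Lemma 3,

$$Y_{F,\varepsilon}=B+Y_1Y_2,\qquad \|B\|\le C,\qquad \|Y_1\|\|Y_2\|\le C2^k, \tag{12}$$

where $Y_1$ has four columns and $Y_2$ has four rows.

1) We have $\|T_1\|\le\Gamma\tau$. On $|s|\le1/(2\Gamma\tau)$, the function $\hat E$ is analytic and $\|s\hat E(s)\|\le1$. By (12), all but four singular values of $Y_{F,\varepsilon}$ are at most $C$. Hence on this disc

$$|h(s)|\le(1+C2^k)^4(1+C)^{2n}\le e^{Ck}.$$

Robustness and Lemma 1 give $\psi(F,\varepsilon)=h'(0)\ge-Ck\Gamma\tau$. Comparison with (11) proves the claim.

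2) Here $h$ need not extend analytically across zero, so we locate a root directly. Let $\Gamma\ge1$ be the left side of the claimed inequality. Suppose $\Gamma\le c_0\delta2^{\alpha k/5}/k$, where $c_0$ is a small absolute constant. For $\operatorname{Re}s\ge0$, the inequality $|e^{-st}-1|\le2|st|^\alpha$ gives

$$\|\hat E(s)\|\le\Gamma,\qquad \|\hat E(s)-T_1\|\le2\Gamma|s|^\alpha.$$

If also $|s|\le c/\Gamma$, then $\|sB\hat E(s)\|\le1/2$, and

$$h(s)=\det(I+sB\hat E)\,\det(I_4+sZ(s)),\qquad Z=Y_2\hat E(I+sB\hat E)^{-1}Y_1.$$

In this region,

$$\|Z(0)\|\le C2^k\Gamma,\qquad \|Z(s)-Z(0)\|\le C2^k\Gamma^2|s|^\alpha. \tag{13}$$

For small $c_0$, (11) gives $\operatorname{tr}Z(0)=\psi-\operatorname{tr}(BT_1)\le-\delta2^k/24$. Thus $-Z(0)$ has an eigenvalue $\zeta_0$ with $\operatorname{Re}\zeta_0\ge m:=\delta2^k/96$.

Choose a circle centered at $\zeta_0$, of radius below $m/2$, that stays at distance at least $m/20$ from all four eigenvalues of $-Z(0)$. This is possible because the excluded radii have total length at most $2m/5$. On the enclosed disc, $\operatorname{Re}\zeta\ge m/2$, so $s=1/\zeta$ lies in the region of (13) when $c_0$ is small.

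Every invertible $4\times4$ matrix satisfies $\|X^{-1}\|\le\|X\|^3/|\det X|$. On the circle, $|\zeta|\le2\|Z(0)\|$, and therefore

$$\|(\zeta I+Z(0))^{-1}\|\,\|Z(1/\zeta)-Z(0)\|\le C\frac{(2^k\Gamma)^3}{m^4}\cdot\frac{2^k\Gamma^2}{m^\alpha}\le\frac{C\Gamma^5}{\delta^{4+\alpha}2^{\alpha k}}\le Cc_0^5<1.$$

The segment from $\zeta I+Z(0)$ to $\zeta I+Z(1/\zeta)$ thus consists of invertible matrices at every point of the circle. By the argument principle, $\det(\zeta I+Z(1/\zeta))$ has a zero inside. Its reciprocal is a zero of $h$ with positive real part, contradicting robustness. ∎

**Remark 3 (The $1/t$ barrier).** Suppose $\|E(t)\|\le\Gamma(1+t)^{-\beta}$ with $\Gamma\ge1$ and $\beta>1$. Part 2 with $\alpha=\min\{1,(\beta-1)/2\}$ gives $\Gamma\ge c_\beta\delta2^{\alpha k/5}/k$, where $c_\beta>0$ depends only on $\beta$. Part 2 also shows that the slowdown is visible in the time-weighted integral of the error, so it cannot be confined to a slow pole with an arbitrarily small residue.

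### 4.2. Tightness

We now work on any network of Section 2.2 with a fixed set of congested lines. Put $\ell=\max\{2,1/\lambda_2\}$. The controllers below are centralized small-signal designs.

The state $y=q+g$ determines $q$ and $g$ by one proximal evaluation. Define

$$\begin{gathered}\hat w=\dot\omega+\omega+L\theta+P,\qquad P=q+u\mathbf 1,\qquad \dot u=\tfrac1n\mathbf 1^{\rm T}(\hat w-P),\\ r=(I-\Pi)(q-\hat w)+\Pi g.\end{gathered} \tag{14}$$

The residual $r$ is that of Spingarn's partial inverse method [14]. For curvatures $H_j\in[0,\infty]$, we have $q=Jy$ with $J=\operatorname{diag}(1/(1+H_j))$. The cost (5) corresponds to $J=I_F$. In general,

$$r=Ay-(I-\Pi)\hat w,\qquad A=\Pi+(I-2\Pi)J.$$

We consider three update laws, written in the Laplace domain:

$$\text{(a)}\ \ \kappa sy=-r,\qquad\text{(b)}\ \ \kappa s^\beta y=-r,\qquad\text{(c)}\ \ \kappa sy=-A^{\rm T}r. \tag{15}$$

Law (b), with $0<\beta<1$, uses a fractional integrator, as in Bode's constant-phase loop [15]. It is infinite-dimensional. Law (c) applies $J$ to the vector $(I-2\Pi)r$. This takes a second proximal evaluation, at $y+(I-2\Pi)r$, so (c) lies outside the class of Section 3.2.

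**Lemma 5.** For every diagonal $J$ with entries in $[0,1]$ and every $y\in\mathbb C^n$,

$$\operatorname{Re}y^*Ay\ge\|Ay\|^2,\qquad |\operatorname{Im}y^*Ay|\le2\chi\operatorname{Re}y^*Ay.$$

*Proof.* Let $F_0=\{j:J_{jj}\ge1/2\}$ and $N=\operatorname{diag}(\min\{J_{jj},1-J_{jj}\})$. Expansion gives $(A+A^{\rm T})/2=A^{\rm T}A+J(I-J)$. Hence

$$\operatorname{Re}y^*Ay\ge\|Ay\|^2+\|Ny\|^2. \tag{16}$$

Extend a maximal independent subset of $F_0$ to a basis $F$. Then $Q_F$ preserves $\mathbb R^{F_0}$, and $Q_F^{\rm T}$ preserves its orthogonal complement. Put $y_1=W_F(I_{F_0}-\Pi)y$. Since $(I-2\Pi)A=J-\Pi$, we have $\|y_1\|\le\chi(\|Ay\|+\|Ny\|)$. By (1),

$$y-y_1=(I-Q_F)I_{F_0}y+Q_F^{\rm T}(I-I_{F_0})y.$$

The first term is fixed by both $\Pi$ and $I_{F_0}$, and the second is annihilated by both. Thus $A^{\rm T}(y-y_1)=N(y-y_1)$, which gives $y^*Ay=y^*Ny+y_1^*(A-N)y$. The imaginary part has modulus at most $\chi(\|Ay\|+\|Ny\|)^2$. Now apply (16). ∎

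**Theorem 6.** Let $0\le\delta\le1/2$. Set $\kappa=1+2\delta\ell\Lambda$, where $\Lambda$ is $3\chi$, $1/(1-\beta)$ and $1$ for laws (a), (b) and (c), respectively. The controllers (14), (15) have the following properties.

1. There is no growing mode for any diagonal $J$ with entries in $[0,1]$ and any $|\varepsilon|\le\delta$.
2. Assumption 2 holds, and the step errors satisfy
$$\|E(t)\|\le\begin{cases}C\ell\exp\!\big(-\frac{ct}{\ell(1+\delta\chi)}\big)&\text{for (a)},\\[2pt] C\ell^3(1-\beta)^{-1}(1+t)^{-\beta}&\text{for (b)},\\[2pt] C\ell\,e^{-ct/\ell}&\text{for (c)}.\end{cases}$$

*Proof.* Equations (2) and (14) give $\omega=sG(s)(\hat w-q)$. Here $G(s)=((s^2+s)I+L)^{-1}$ on $\mathbf 1^\perp$, and $G(s)=(s+1)^{-2}$ on the span of $\mathbf 1$.

For $\operatorname{Re}s>0$ and $\lambda>0$, we have $\operatorname{Re}(s+1+\lambda/s)\ge1$. We also have $|s^2+s+\lambda|\ge\min\{\lambda,1/2\}$, by direct calculation on the imaginary axis and the maximum principle. Hence $\|sG(s)\|\le\min\{1,\ell|s|\}$.

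1) Consider a solution proportional to $e^{st}$ with $\operatorname{Re}s>0$. We claim that

$$\min\{1,\ell|s|\}\,\|y\|\le\ell\Lambda\|\hat w\|/\kappa. \tag{17}$$

For (a), multiply $(\kappa sI+A)y=(I-\Pi)\hat w$ by $y^*$. The real and imaginary parts, together with Lemma 5, give

$$\kappa\operatorname{Re}s\,\|y\|^2+\operatorname{Re}y^*Ay\le\|y\|\|\hat w\|,\qquad \kappa|\operatorname{Im}s|\,\|y\|^2\le\|y\|\|\hat w\|+2\chi\operatorname{Re}y^*Ay.$$

Thus $\kappa|s|\|y\|\le(1+2\chi)\|\hat w\|$.

For (b), the real part gives $\kappa|s|^\beta\cos(\pi\beta/2)\|y\|\le\|\hat w\|$. Use $\cos(\pi\beta/2)\ge1-\beta$ and $\min\{1,\ell|s|\}\le\ell|s|^\beta$.

For (c), $A^{\rm T}A$ is positive semidefinite, and $\|A\|\le1$ by Lemma 5. Hence $\kappa|s|\|y\|\le\|\hat w\|$. This proves (17).

In a mode, $\hat w=-\varepsilon\omega$ and $\|q\|\le\|y\|$. So $\|\hat w\|\le\delta(1+\ell\Lambda/\kappa)\|\hat w\|$. The factor is below one. Therefore $\hat w=0$, and all signals vanish.

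2) In the reference loop, $\hat w=w$, $y=2q+v$, $r=q-P^\infty$ and $A=I/2$. After a step, $r(t)=\Phi(t)r(0)$ with $\|r(0)\|\le C\|(v,w)\|$. For the three laws, $\Phi(t)$ equals

$$e^{-t/(2\kappa)},\qquad \mathcal M_\beta\big(-t^\beta/(2\kappa)\big),\qquad e^{-t/(4\kappa)}.$$

Here $\mathcal M_\beta$ is the Mittag-Leffler function. It satisfies $0\le\mathcal M_\beta(-x)\le1/(1+x)$ for $x\ge0$ [16, Theorem 4]. Thus $\Phi(t)\le2\kappa(1+t)^{-\beta}$ for (b).

The roots of $s^2+s+\lambda$ have real part at most $-\min\{\lambda,1/2\}$, and they are well separated unless $1/8\le\lambda\le1$. Hence the impulse responses of $G$ and $sG$ have norm at most $Ce^{-t/(2\ell)}$. Since $\omega=sG(w-P^\infty-r)$,

$$\|E(t)\|\le C\Big(\Phi(t)+e^{-t/(2\ell)}+\int_0^te^{-t'/(2\ell)}\Phi(t-t')\,dt'\Big).$$

For (a) and (c), this is at most $C\ell e^{-t/(4\kappa+4\ell)}$. For (b), it is at most $C\kappa\ell^2(1+t)^{-\beta}$, because $1+t\le(1+t')(1+t-t')$. Finally, $\mathbf 1^{\rm T}(w-P^\infty)=0$ gives $u\to0$, so $P\to P^\infty$. ∎

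**Remark 4 (Sharpness).** On $\mathcal G_k$, Lemma 3 gives $\ell\le Ck^2$ and $\chi\le Ck2^k$. Law (a) attains $\Gamma\tau\le Ck^5(1+\delta2^k)$. This matches part 1 of Theorem 4 up to a polynomial whenever $\delta\ge2^{-k}$. Law (b) attains every decay exponent $\beta<1$ with polynomial constants, so the threshold $\beta=1$ in Remark 3 cannot be lowered. Exponential decay with polynomial constants returns if the damping is exact, by (a) with $\delta=0$, or if a second evaluation is allowed, by (c).

## 5. Case studies

### 5.1. Test system

We apply the construction to the controller OLC of [1]. Write all line limits as $\bar K\phi\le\bar b$, and let $\mathcal P$ be the projection onto the load limits. The controller is

$$\begin{aligned}\dot d&\in-d+P+\omega-\partial f(P)-z-\mu,& P&=\mathcal P(d),\\ \dot\phi&=-L(\mu+z)-\bar K^{\rm T}\eta,&\dot\mu&=z,\\ \dot\varphi&=-\varphi+\eta+\bar K\phi-\bar b,&\eta&=\max\{\varphi,0\}.\end{aligned} \tag{18}$$

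The estimate of [1, Remark 4], computed with nominal damping, gives $z=P-w+L\phi+\varepsilon\omega$.

Take $w=0$ and the cost (5). In deviations from the optimum, with $P\in\mathbb R^F$ and with $\theta,\phi$ projected onto $\mathbf 1^\perp$, consider

$$\begin{aligned}\dot\theta&=(I-\tfrac1n\mathbf 1\mathbf 1^{\rm T})\omega,&\dot\omega&=-P-(1+\varepsilon)\omega-L\theta,\\ \dot P&=I_F(\omega-z-\mu),&\dot\mu&=z,\\ \dot\phi&=-L(\mu+z)-K^{\rm T}\eta,&\dot\eta&=K\phi.\end{aligned} \tag{19}$$

A solution of (19) gives an exact solution of (2), (18) for as long as it stays small. For $j\notin F$, the subgradient $g_j^0+(\omega-z-\mu)_j$ holds $d_j$ at zero. The states $\varphi$ of the slack limits stay negative.

### 5.2. Results

**Theorem 7.**

1. For every network of Section 2.2 and every basis $F$, the state matrix $\mathcal A$ of (19) is invertible, and
$$-\operatorname{tr}\mathcal A^{-1}=n+2+(1+\varepsilon)\operatorname{tr}L^\dagger-\varepsilon\operatorname{tr}(L^\dagger Q_F). \tag{20}$$
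2. On $\mathcal G_k$, suppose $6n^22^{-k}\le\delta\le1/2$. There are a tiered cost (5) and an error $\varepsilon\in\{-\delta,\delta\}$ for which the optimal equilibrium of (2), (18) is Lyapunov unstable. It remains unstable when a sufficiently small positive multiple of $\|P\|^2$ is added to the cost.

*Proof.* 1) Add a constant forcing $p=(p_\theta,p_\omega,p_P,p_\mu,p_\phi,p_\eta)$ to (19). At an equilibrium, the following facts hold.

- We have $z=-p_\mu$ and $\omega=-p_\theta+\frac1n\mathbf 1\mathbf 1^{\rm T}(p_\omega+p_\mu)$. The mean of $\omega$ is obtained by summing the $\omega$- and $\mu$-equations.
- If $p_\eta=0$, then $K\phi=0$, so $P=Q_F(z-\varepsilon\omega)$.
- If $p_\theta$, $p_P$ and $p_\phi$ vanish, then $\mu+z-\omega$ is orthogonal to both $\mathbb R^F$ and $\operatorname{ran}\Pi$. Hence $\mu+z=\omega$ and $\eta=0$.

For $p=0$, these facts force every state to vanish, so $\mathcal A$ is invertible. Applying one component of $p$ at a time gives the diagonal blocks of $-\mathcal A^{-1}$. The blocks for $P$, $\phi$ and $\eta$ are zero. Those for $\omega$, $\mu$ and $\theta$ are

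$$\tfrac1n\mathbf 1\mathbf 1^{\rm T},\qquad I+\tfrac1n\mathbf 1\mathbf 1^{\rm T},\qquad L^\dagger\big((1+\varepsilon)I-\varepsilon Q_F\big)\big|_{\mathbf 1^\perp}.$$

Their traces sum to (20).

2) In Lemma 3, $\xi\ne0$ with probability $1/2$. So some choice of signs has $\xi=\pm1$ and $\xi\operatorname{tr}(L^\dagger Q_F)\ge2^k/6$. With $\varepsilon=\delta\xi$, the value of (20) is at most

$$n+2+\tfrac34(n-1)^2-n^2<0.$$

Hence $\mathcal A$ has an eigenvalue with positive real part. Arbitrarily small solutions of (19), and thus of (2), (18), leave a fixed neighborhood of the equilibrium. A small quadratic term changes only the $P$-equation, by a small amount, and the eigenvalue stays in the right half-plane. ∎

For example, a damping error of $1\%$ suffices with $146$ buses, and an error of $10^{-6}$ suffices with $242$ buses. The perturbed cost is strictly convex and the problem is feasible, so both assumptions of [1] hold. The convergence theorem of [1] concerns $\varepsilon=0$ and is not contradicted.

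## 6. Conclusion

On a congested network with bounded data, a time-invariant first-order controller cannot combine stability for all tiered prices, a fixed damping tolerance, and a step error of order $t^{-\beta}$ with $\beta>1$ and polynomial constants. This holds even though the error is measured only for quadratic costs of unit curvature. The exponent and the exponential factor are sharp in the senses of Remark 4.

The example is a worst case in which many lines are congested together, and the growing modes it produces may be very slow. The lower bound does not cover time-varying or adaptive controllers, controllers tuned to the cost, or direct measurement of the injections. The matching designs are centralized and are analyzed only in the small-signal model. We do not know whether a distributed, globally convergent controller with two evaluations can achieve the guarantees of law (c).
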